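\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\qed}{\mbox{$\Box$}}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Nor}{{\cal N}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}

\title{Two Cases Suffice for Score Equivalence\\ in Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Geiger and Heckerman proved that their BGe metric gives equal scores to Gaussian belief networks that encode the same independence assertions. They later proved a converse, whose hypothesis amounts to equality of scores on databases of every size. We show that databases with two cases are enough, however many variables there are. If a Bayesian metric with independent, modular priors and finite predictive variances is score equivalent on two cases, then it is score equivalent on any number of cases. The priors need not have densities. If they do, and there are at least three variables, the metric must be BGe. One case is not enough. Without the variance condition, the same conclusions follow from three cases.
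\end{abstract}

\section{Introduction}

A Bayesian metric scores a network structure by the marginal likelihood of a database. Geiger and Heckerman (1994) built such a metric, called BGe, for Gaussian networks. They started from a normal-Wishart prior and from the assumptions of parameter independence and parameter modularity. Their main theorem is that BGe is {\em score equivalent}: structures with the same independence assertions have the same marginal likelihood. Kuipers et al.\ (2014) give the corrected formula for the metric.

Geiger and Heckerman (2002) turned this theorem into a characterization. For three or more variables, the normal-Wishart is the only prior density that satisfies parameter independence in every complete structure. The bivariate case is treated by Geiger and Heckerman (1998), and Massam and Weso{\l}owski (2006) characterize the Wishart distribution with fewer independence conditions. All these results assume that the different orderings of the variables share one joint prior. For a metric, this assumption amounts to equality of scores on databases of {\em every} size. Dhir et al.\ (2024) use equality at every size as their definition of indistinguishable causal models, and Lungu et al.\ (2026) study the bivariate Gaussian posterior as the sample grows.

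In this paper, we ask how many cases are really needed. For discrete variables, no fixed number is enough, because scores on $m$ cases involve only finitely many moments of the priors. For Gaussian variables, one might expect the number to grow with the dimension, because a few cases have a scatter matrix of low rank. We show that the answer is exactly two for metrics with finite predictive variances, and either two or three for arbitrary metrics. In particular, the assumption of a shared joint prior in the characterization of BGe can be replaced by equality of scores on two-case databases.

The three-case result rests on an identification argument with characteristic functions, of the kind used for random-coefficient regression (e.g., Beran and Millar, 1994). That argument fails for two cases, which do not determine a prior even on two variables. We instead regard the two observations of a variable as a point in the plane, and follow its projection onto a rotating line. Score equivalence forces the projections of two variables to have the same copula in every direction. It also yields a linear differential equation for their quantile functions, which we solve.

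\section{Metrics for Gaussian Belief Networks} \label{sec:metrics}

Consider real variables $x_1,\ldots,x_n$, where $n\ge2$. A {\em structure} $B_S$ is a directed acyclic graph on these variables, and $\Pi_i$ is the set of parents of $x_i$. A structure is {\em complete} if every two nodes are adjacent. Two structures are {\em isomorphic} if they encode the same conditional independence assertions. A prime denotes transposition, and $\Nor(\mu,\Sigma)$ is the normal distribution with mean $\mu$ and {\em covariance} $\Sigma$, which may be singular. We use the framework of Geiger and Heckerman (2002), except that we do not ask for prior densities.

\begin{assumption}[Gaussian Sample] \label{ass:sample}
Given the structure and its parameters, the database $D$ consists of $m$ independent, fully observed cases from the model
\[
x_i=\beta_i'\binom{1}{x_{\Pi_i}}+\sqrt{v_i}\,z_i,\qquad i=1,\ldots,n,
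\]
where $v_i>0$ and the $z_i$ are independent standard normal variables.
\end{assumption}

\begin{assumption}[Parameter Independence] \label{ass:ind}
In every structure, the pairs $(\beta_i,v_i)$, $i=1,\ldots,n$, are independent a priori.
\end{assumption}

\begin{assumption}[Parameter Modularity] \label{ass:mod}
The prior of $(\beta_i,v_i)$ is the same probability measure $\pi_{i|R}$ in all structures with $\Pi_i=R$.
\end{assumption}

A {\em metric} is any collection of such {\em local priors} $\pi_{i|R}$. The score $\rho(D|B_S)$ is the marginal density of $D$, and is strictly positive. Equalities between scores are understood to hold for Lebesgue-almost every $D$. We say that a metric
\begin{itemize}
\item is {\em score equivalent on $m$ cases} if isomorphic structures have equal scores on databases with $m$ cases;
\item is {\em prior equivalent} if isomorphic structures induce the same distribution on the mean vector $\mu$ and precision matrix $W$ of $(x_1,\ldots,x_n)$;
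\item has {\em finite variances} if $\E x_i^2<\infty$ for each $i$ in the structure with no arcs, where the expectation includes the prior.
\end{itemize}
Prior equivalence implies score equivalence on any number of cases. By integrating out cases, we see that score equivalence on $m$ cases implies score equivalence on fewer.

We use two published results.

\begin{theorem}[Chickering, 1995] \label{thm:chick}
Any two isomorphic structures are joined by a sequence of structures in which each step reverses one arc $x_i\to x_j$ with $\Pi_j=\Pi_i\cup\{x_i\}$.
\end{theorem}

\begin{theorem}[Geiger and Heckerman, 2002] \label{thm:GH}
If $(\mu,W)$ is normal-Wishart, then, for every partition of the variables into two blocks,
\begin{equation} \label{eq:blocks}
\begin{gathered}
\{\mu_1,\ W_{11}-W_{12}W_{22}^{-1}W_{12}'\}\quad\mbox{is independent of}\\
\{\mu_2+W_{22}^{-1}W_{12}'\mu_1,\ W_{12},\ W_{22}\}.
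\end{gathered}
\end{equation}
Conversely, if $n\ge3$, $(\mu,W)$ has a density, and (\ref{eq:blocks}) holds for every partition, then $(\mu,W)$ is normal-Wishart.\footnote{The published statement also asks that no entry of $W$ be zero. This holds almost surely when there is a density.}
\end{theorem}

Here normal-Wishart means that $W$ is Wishart with $\alpha>n-1$ degrees of freedom and that $\mu$ given $W$ is $\Nor(\mu_0,(\nu W)^{-1})$, with $\nu>0$. A {\em BGe metric} takes $\pi_{i|R}$ to be the distribution, under one such prior, of the parameters of the regression of $x_i$ on $R$. It has finite variances exactly when $\alpha>n+1$. This is the range in which Geiger and Heckerman assess the prior by means of a prior network.

\section{Score Equivalence from Small Databases} \label{sec:main}

Our main result is the following. Its hypotheses compare complete structures only.

\begin{theorem}[Two-Case Score Equivalence] \label{thm:main}
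Let $n\ge2$.
\begin{enumerate}
\item[(a)] If a metric with finite variances gives all complete structures the same score on two-case databases, then it is prior equivalent. Hence it is score equivalent on any number of cases.
\item[(b)] The same conclusion holds for every metric that gives all complete structures the same score on three-case databases.
\item[(c)] There is a metric with finite variances, whose local priors have smooth positive densities, that is score equivalent on one case but not on two.
\end{enumerate}
\end{theorem}

We first reduce the problem to a pair of variables. We then prove (b), (a), and (c), in that order.

\subsection{Reduction to a Pair of Variables}

Fix two variables $x=x_i$ and $y=x_j$, and a set $R$ of $k$ other variables. Write $r=(1,x_R')'$. In the {\em forward order},
\begin{equation} \label{eq:forward}
x=\beta_1'r+\sqrt{v_1}\,z_1,\qquad y=\beta_2'r+bx+\sqrt{v_2}\,z_2,
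\end{equation}
where $(\beta_1,v_1)$ and $(\beta_2,b,v_2)$ are independent with distributions $\pi_{i|R}$ and $\pi_{j|R\cup\{x\}}$. Given these parameters, $(x,y)'$ is $\Nor(M'r,\Sigma)$, where
\begin{equation} \label{eq:MS}
M=(\beta_1,\ \beta_2+b\beta_1),\qquad
\Sigma=\begin{pmatrix}v_1&bv_1\\ bv_1&v_2+b^2v_1\end{pmatrix}.
\end{equation}
Note that $\Sigma$ and $(v_1,b,v_2)$ determine each other. Let $Q$ be the distribution of $(M,\Sigma)$. In the {\em reverse order},
\[
y=\tilde\beta_1'r+\sqrt{\tilde v_1}\,z_1,\qquad
x=\tilde\beta_2'r+\tilde by+\sqrt{\tilde v_2}\,z_2,
\]
with priors $\pi_{j|R}$ and $\pi_{i|R\cup\{y\}}$. Let $\tilde Q$ be the resulting distribution of $(M,\Sigma)$, with $x$ still listed first.

\begin{lemma} \label{lem:reduce}
(i) Suppose that all complete structures have the same score on $m$ cases. Then, for every choice of the $m$ values of $x_R$, the two orders give the same distribution to the $m$ values of $(x,y)$.
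(ii) If $Q=\tilde Q$ for all $i$, $j$, and $R$, then the metric is prior equivalent.
\end{lemma}

\noindent{\bf Proof:} For (i), take two complete structures whose orderings begin with $R,x,y$ and with $R,y,x$, and otherwise agree. Integrate out the remaining variables and cancel the common positive density of the data on $R$. This proves the claim for almost all values of $x_R$. By (\ref{eq:forward}) and its reverse, both distributions are weakly continuous in these values, so the claim holds for all of them.

For (ii), Theorem~\ref{thm:chick} lets us consider a single reversal, with $\Pi_i=R$. In both structures, $(\mu,W)$ is the same function of $(M,\Sigma)$ and the parameters of the other nodes. Those parameters are independent of $(M,\Sigma)$ and have the same joint prior in both structures. \qed

\subsection{Three Cases}

\begin{lemma} \label{lem:ident}
Let $M$ be a random $(k+1)\times d$ matrix and $\Sigma$ a random positive-definite $d\times d$ matrix. Given $(M,\Sigma)$, draw $d+1$ independent vectors from $\Nor(M'r_l,\Sigma)$, $l=1,\ldots,d+1$. The joint distributions of these vectors, for all choices of the $r_l$ with first coordinate $1$, determine the distribution of $(M,\Sigma)$.
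\end{lemma}

\noindent{\bf Proof:} Let $L$ have rows $r_l'$, and let $Y$ have the sampled vectors as rows. For every $(d+1)\times d$ matrix $T$, we know
\[
\E\exp\{\ii\,\tr(T'Y)\}
=\E\exp\{\ii\,\tr(T'LM)-\tfrac12\tr(T'T\Sigma)\}.
\]
Fix a $d\times(k+1)$ matrix $A$ with first column $a$, and a positive-definite $d\times d$ matrix $H$. Let ${\bf 1}\in\Reals^{d+1}$ be the vector of ones, and let $O$ have $d$ orthonormal columns orthogonal to ${\bf 1}$. Put $T={\bf 1}a'/(d+1)+OH^{1/2}$. Then $T'{\bf 1}=a$ and $T'T=aa'/(d+1)+H$. Because $T$ has rank $d$, we can choose the last $k$ columns of $L$ so that $T'L=A$.

As $H$ varies, we therefore obtain the Laplace transform of the finite complex measure $\E[e^{\ii\,\tr(AM)};\ \Sigma\in\cdot\,]$ on an open set. This determines the measure for each $A$. Uniqueness of Fourier transforms then determines the distribution of $(M,\Sigma)$. \qed

\medskip
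\noindent{\bf Proof of Theorem~\ref{thm:main}(b):} Lemma~\ref{lem:reduce}(i) and Lemma~\ref{lem:ident} with $d=2$ give $Q=\tilde Q$. Apply Lemma~\ref{lem:reduce}(ii). \qed

\medskip
For $d=2$, the lemma is false with two cases, even for priors with finite moments. To see this, take $k=0$. Give $\Sigma=(\sigma_{ij})$ a continuous positive density on $\{0\prec\Sigma\prec I\}$, and give the mean the conditional distribution $\Nor(0,(I-\Sigma)/2)$. The sum of the two cases is then $\Nor(0,2I)$ and is independent of their difference. The difference has characteristic function $\E e^{-u'\Sigma u}$. The operator $4\partial_{\sigma_{11}}\partial_{\sigma_{22}}-\partial_{\sigma_{12}}^2$ annihilates $e^{-u'\Sigma u}$ for every $u$. Applying it to a small smooth bump function and adding the result to the density changes the prior, but not the distribution of the two cases.

\subsection{Two Cases}

The next theorem takes the place of Lemma~\ref{lem:ident}. It uses parameter independence in both orders to show that the intercepts must be conditionally normal. Its proof is in the Appendix.

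\begin{theorem} \label{thm:pair}
Let $k=0$, and write $c_1,c_2,\tilde c_1,\tilde c_2$ for the intercepts $\beta_1,\beta_2,\tilde\beta_1,\tilde\beta_2$. Suppose that the two orders give the same distribution to two cases, that $\E x^2+\E y^2<\infty$, and that $\Prob(b\ne0)>0$. Put $\eta_1=\E x$, $\eta_2=\E y$, and $\kappa=\Var(c_1)/\E v_1$. Then
\begin{align*}
c_1\mid v_1&\sim\Nor(\eta_1,\kappa v_1),&
c_2\mid b,v_2&\sim\Nor(\eta_2-b\eta_1,\kappa v_2),\\
\tilde c_1\mid\tilde v_1&\sim\Nor(\eta_2,\kappa\tilde v_1),&
\tilde c_2\mid\tilde b,\tilde v_2&\sim\Nor(\eta_1-\tilde b\eta_2,\kappa\tilde v_2),
\end{align*}
and $\Sigma$ has the same distribution in the two orders.
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{thm:main}(a):} We first check that $\E(|\beta|^2+v)<\infty$ under every local prior $\pi_{i|R}$. The variable $x_i$ has the same distribution in all complete structures, and it has no parents in one of them. Thus $\E x_i^2<\infty$ in all of them. In one where $\Pi_i=R$, it follows that $\E[(\beta'r)^2+v]<\infty$ for almost every $x_R$. The corresponding vectors $r$ span $\Reals^{k+1}$, which proves the claim.

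By Lemma~\ref{lem:reduce}(ii), it remains to fix $i,j,R$ and prove that $Q=\tilde Q$.

Suppose first that $b=0$ and $\tilde b=0$ almost surely. Apply Lemma~\ref{lem:reduce}(i), and then Lemma~\ref{lem:ident} with $d=1$ to $x$ and to $y$ separately. We find that $(\beta_1,v_1)$ is distributed as $(\tilde\beta_2,\tilde v_2)$, and $(\beta_2,v_2)$ as $(\tilde\beta_1,\tilde v_1)$. Parameter independence gives $Q=\tilde Q$.

Otherwise, we may assume by symmetry that $\Prob(b\ne0)>0$. Put
\[
\gamma_1=\E\beta_1,\qquad \gamma_2=\E\beta_2+\E b\;\E\beta_1,\qquad K=\Cov(\beta_1)/\E v_1 .
\]
By Lemma~\ref{lem:reduce}(i), we may give the two cases the {\em same} value $r$. Theorem~\ref{thm:pair} then applies to the intercepts $\beta_1'r$, $\beta_2'r$, $\tilde\beta_1'r$, $\tilde\beta_2'r$, with $\eta_1=\gamma_1'r$, $\eta_2=\gamma_2'r$, and $\kappa=r'Kr$. It gives the conditional characteristic functions of the four coefficient vectors at all multiples of $r$. As $r$ varies, these multiples are dense in $\Reals^{k+1}$. Hence
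\begin{align*}
\beta_1\mid v_1&\sim\Nor(\gamma_1,v_1K),&
\beta_2\mid b,v_2&\sim\Nor(\gamma_2-b\gamma_1,v_2K),\\
\tilde\beta_1\mid\tilde v_1&\sim\Nor(\gamma_2,\tilde v_1K),&
\tilde\beta_2\mid\tilde b,\tilde v_2&\sim\Nor(\gamma_1-\tilde b\gamma_2,\tilde v_2K).
\end{align*}
Now use parameter independence and (\ref{eq:MS}). In either order, the stacked columns of $M$ are conditionally normal given $\Sigma$, with mean $(\gamma_1',\gamma_2')'$ and covariance $\Sigma\otimes K$. By Theorem~\ref{thm:pair}, the two distributions of $\Sigma$ also agree. Thus $Q=\tilde Q$. \qed

\subsection{One Case}

\noindent{\bf Proof of Theorem~\ref{thm:main}(c):} Start from a BGe metric with $\alpha>n+1$. Under $\pi_{1|\emptyset}$, the variance $v$ is inverse gamma with finite mean, and the intercept given $v$ is $\Nor(\mu_{01},v/\nu)$. Change this local prior only: draw $v$ as before, use $v/2$ as the variance, and draw the intercept from $\Nor(\mu_{01},v/\nu+v/2)$. The new prior has a smooth positive density.

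Under either prior, a single observation of $x_1$ given $v$ is $\Nor(\mu_{01},v+v/\nu)$. Thus all one-case scores are unchanged, and the new metric has finite variances and is score equivalent on one case. Now consider the expected squared difference between two observations of $x_1$. It is $\E v$ in a complete structure that begins with $x_1$. It is $2\E v$ in a complete structure that begins with $x_2$, because such a structure does not use $\pi_{1|\emptyset}$. Hence the two-case scores differ. \qed

\subsection{A Characterization of the BGe Metric}

\begin{theorem} \label{thm:bge}
Let $n\ge3$, and suppose that the local priors of a metric have densities. The metric is BGe if and only if it is score equivalent on three cases. If it has finite variances, it is BGe if and only if it is score equivalent on two cases. Score equivalence on one case is not sufficient.
\end{theorem}

\noindent{\bf Proof:} BGe is score equivalent by the theorem of Geiger and Heckerman (1994, 2002). Conversely, under either hypothesis, Theorem~\ref{thm:main} shows that all complete structures induce the same distribution on $(\mu,W)$. This distribution has a density, because the map from the parameters of a complete structure to $(\mu,W)$ is a diffeomorphism.

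Given a partition, choose an ordering in which the first block comes first. The two sets in (\ref{eq:blocks}) are then functions of the local parameters of the first and second block, respectively, and so are independent. By Theorem~\ref{thm:GH}, $(\mu,W)$ is normal-Wishart. Every local prior occurs in some complete structure, so the metric is BGe. The last assertion follows from Theorem~\ref{thm:main}(c). \qed

\section{Consequences for Gaussian Causal Networks}

When arcs are read causally, unequal scores are useful, because they carry information about direction. Guo et al.\ (2023) consider data from many environments, each with its own independently drawn mechanisms. They show that pairs of cases can reveal direction through conditional independence, under a faithfulness condition. For Gaussian networks with specified priors, Theorem~\ref{thm:main} shows that pairs reveal the direction whenever groups of any size do.

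\begin{corollary}
Let $n=2$, and consider a metric with finite variances. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] The networks $x\to y$ and $y\to x$ give the same distribution to databases of every size.
\item[(ii)] If one of the networks generates independent two-case databases, each with fresh parameters from its prior, then the Bayes factor for the other network almost surely tends to zero exponentially fast in the number of databases.
\end{enumerate}
\end{corollary}

\noindent{\bf Proof:} Under (i), the Bayes factor is one. If (i) fails, Theorem~\ref{thm:main}(a) shows that the two-case densities $\rho$ and $\tilde\rho$ of the two networks differ. Thus $A=\int\sqrt{\rho\tilde\rho}<1$. The square root of the Bayes factor after $l$ databases has expectation $A^l$. Markov's inequality and the Borel--Cantelli lemma give (ii). \qed

\section{Summary and Future Work}

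For Gaussian metrics with finite variances, score equivalence is decided by databases with two cases, and this number is the smallest possible. For three or more variables and priors with densities, two-case score equivalence therefore singles out BGe.

We have not determined whether two cases suffice when predictive variances are infinite. There we prove only that three cases suffice and that one does not. Steps 1 and 2 of the Appendix make no use of second moments, but the later steps do. We have also left open whether approximate equality of two-case scores forces the priors to be approximately normal-Wishart.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Beran, R. and Millar, P.~W. (1994). Minimum distance estimation in random coefficient regression models. {\em Annals of Statistics}, 22:1976--1992.
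\item Chickering, D.~M. (1995). A transformational characterization of equivalent Bayesian network structures. In {\em Uncertainty in Artificial Intelligence}, pages 87--98.
\item Dhir, A., Power, S., and van der Wilk, M. (2024). Bivariate causal discovery using Bayesian model selection. In {\em International Conference on Machine Learning}. arXiv:2306.02931.
\item Geiger, D. and Heckerman, D. (1994). Learning Gaussian networks. In {\em Uncertainty in Artificial Intelligence}. Revised 2021, arXiv:1302.6808.
\item Geiger, D. and Heckerman, D. (1998). A characterization of the bivariate Wishart distribution. {\em Probability and Mathematical Statistics}, 18:119--131.
\item Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. {\em Annals of Statistics}, 30:1412--1440. Revised 2021, arXiv:2105.03248.
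\item Guo, S., T\'oth, V., Sch\"olkopf, B., and Husz\'ar, F. (2023). Causal de Finetti: On the identification of invariant causal structure in exchangeable data. In {\em Advances in Neural Information Processing Systems}. arXiv:2203.15756.
\item Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. {\em Annals of Statistics}, 25:1998--2017.
\item Kuipers, J., Moffa, G., and Heckerman, D. (2014). Addendum on the scoring of Gaussian directed acyclic graphical models. {\em Annals of Statistics}, 42:1689--1691.
\item Lungu, V., Dhir, A., van der Wilk, M., and Kontoyiannis, I. (2026). The relative value of interventional and observational samples in Bayesian causal linear Gaussian models. arXiv:2603.26460.
\item Massam, H. and Weso{\l}owski, J. (2006). The Matsumoto--Yor property and the structure of the Wishart distribution. {\em Journal of Multivariate Analysis}, 97:103--123.
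\end{list}

\section*{Appendix}

\noindent{\bf Proof of Theorem~\ref{thm:pair}:} Subtracting $\eta_1$ from $x$ and $\eta_2$ from $y$ replaces $c_1$ by $c_1-\eta_1$ and $c_2$ by $c_2+b\eta_1-\eta_2$, and similarly in the reverse order. This preserves parameter independence, so we assume that $\eta_1=\eta_2=0$.

Let $x^{(1)},x^{(2)}$ be the two observations of $x$. Put
\[
X=(x^{(1)}-x^{(2)},\ x^{(1)}+x^{(2)})/\sqrt2,
\]
and define $Y$ likewise. In the forward order,
\[
X=(0,\sqrt2c_1)+\sqrt{v_1}\,\zeta_1,\qquad Y=bX+e,\qquad e=(0,\sqrt2c_2)+\sqrt{v_2}\,\zeta_2,
\]
where $\zeta_1,\zeta_2$ are independent standard normal vectors in $\Reals^2$. The pair $(b,e)$ is independent of $X$, and $X$ has a positive density $\rho$. Any quantity that depends only on the distribution of $(X,Y)$ may be computed in either order.

For an angle $\theta$, let
\[
t_\theta=(\cos\theta,\sin\theta),\quad t_\theta^\perp=(-\sin\theta,\cos\theta),\quad
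S_\theta=t_\theta\cdot X,\quad \xi_\theta=t_\theta^\perp\cdot X .
\]
A dot over a symbol denotes $d/d\theta$, and integrals in $\theta$ are over the circle. Let $\Phi$ be the standard normal distribution function. The distribution function of $S_\theta$ is
\[
F_\theta(s)=\E\,\Phi\big((s-\sqrt2c_1\sin\theta)/\sqrt{v_1}\big).
\]
Write $p_\theta$ for its density, $q_\theta$ for its inverse, and $U_\theta=F_\theta(S_\theta)$, which is uniform on $(0,1)$. The function $F_\theta(s)$ is jointly continuous, and $p_\theta(s)$ is bounded away from zero for bounded $s$, uniformly in $\theta$. Hence $q_\theta(u)$ is jointly continuous, and is locally Lipschitz in $u$ uniformly in $\theta$. Both $F_\theta$ and $q_\theta$ map null sets to null sets, and $\partial_uq_\theta=1/p_\theta(q_\theta)$ almost everywhere (a.e.).

Let $h_\theta(s)$ and $V_\theta(s)$ be the mean and variance of $\xi_\theta$ given $S_\theta=s$, computed from $\rho$. Define
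\[
a_\theta(u)=p_\theta(q_\theta(u))^2\,V_\theta(q_\theta(u)).
\]
This function is jointly measurable, and $0<a_\theta<\infty$ a.e.\ for each $\theta$.

A tilde marks the corresponding object when $X$ and $Y$, and the two orders, are interchanged. Finally, define the jointly continuous functions
\[
G_\theta(s,\tilde s)=\E\,\Phi\Big(\frac{\tilde s-bs-\sqrt2c_2\sin\theta}{\sqrt{v_2}}\Big),\qquad
\Gamma_\theta(u,\tilde u)=G_\theta(q_\theta(u),\tilde q_\theta(\tilde u)).
\]
The forward and reverse orders give, respectively,
\begin{equation} \label{eq:markov}
\Prob(\tilde U_\theta\le\tilde u\mid X)=\Gamma_\theta(U_\theta,\tilde u),\qquad
\Prob(U_\theta\le u\mid Y)=\tilde\Gamma_\theta(\tilde U_\theta,u).
\end{equation}

\step{Step 1: The path $\theta\mapsto U_\theta$ has total variation at most two.}
For fixed $X$, $U_\theta$ is the probability under $\rho$ of a half-plane whose boundary passes through $X$. In polar coordinates about $X$,
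\[
U_\theta=\int_{\theta+\pi/2}^{\theta+3\pi/2}A(\varphi)\,d\varphi,\qquad
A(\varphi)=\int_0^\infty w\,\rho(X+wt_\varphi)\,dw,
\]
and $A$ has integral one over the circle. Thus the path is absolutely continuous, with $\dot U_\theta=-\int_{\Reals}w\,\rho(X+wt_\theta^\perp)\,dw$ for a.e.\ $\theta$. Consequently,
\begin{equation} \label{eq:Udot}
\int|\dot U_\theta|\,d\theta\le2,\qquad
\dot U_\theta=p_\theta(S_\theta)\,\big(\xi_\theta-h_\theta(S_\theta)\big)
\quad\mbox{for a.e.\ }(\theta,X).
\end{equation}

\step{Step 2: $\Gamma_\theta$ and $\tilde\Gamma_\theta$ do not depend on $\theta$.}
Let $C_\theta(u,\tilde u)=\Prob(U_\theta\le u,\tilde U_\theta\le\tilde u)$. For two angles $\theta$ and $\varphi$, put
\[
\Delta=1\{U_\varphi\le u\}-1\{U_\theta\le u\},\qquad
\tilde\Delta=1\{\tilde U_\varphi\le\tilde u\}-1\{\tilde U_\theta\le\tilde u\}.
\]
Both have mean zero. By (\ref{eq:markov}),
\begin{align*}
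(C_\varphi-C_\theta)(u,\tilde u)
&=\E[\Delta\,1\{\tilde U_\theta\le\tilde u\}]+\E[\tilde\Delta\,1\{U_\varphi\le u\}]\\
&=\E\big[\Delta\,(\Gamma_\theta(U_\theta,\tilde u)-\Gamma_\theta(u,\tilde u))\big]\\
&\quad+\E\big[\tilde\Delta\,(\tilde\Gamma_\varphi(\tilde U_\varphi,u)-\tilde\Gamma_\varphi(\tilde u,u))\big].
\end{align*}
Let $\omega(\delta)\le1$ be the supremum of $\int_0^1|\Gamma_\theta(U_\theta,\tilde u)-\Gamma_\theta(u,\tilde u)|\,d\tilde u$ over all angles with $|\theta-\varphi|\le\delta$ and all $u$ between $U_\theta$ and $U_\varphi$. For fixed $X$, the path $U_\theta$ is continuous and stays in a compact subset of $(0,1)$. Also, $(\theta,u)\mapsto\Gamma_\theta(u,\cdot)$ is continuous into $L^1(0,1)$. Hence $\omega(\delta)\to0$ as $\delta\to0$.

Now $\Delta$ vanishes unless $u$ lies between $U_\theta$ and $U_\varphi$. For $|\theta-\varphi|\le\delta$, we therefore have
\[
\iint|C_\varphi-C_\theta|\le
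\E\big[|U_\varphi-U_\theta|\,\omega(\delta)\big]+\E\big[|\tilde U_\varphi-\tilde U_\theta|\,\tilde\omega(\delta)\big].
\]
Sum this inequality over a partition of $[0,\theta]\subseteq[0,2\pi]$ with mesh at most $\delta$. By (\ref{eq:Udot}), $\iint|C_\theta-C_0|\le2\E\omega(\delta)+2\E\tilde\omega(\delta)$, which tends to zero by bounded convergence. Thus $C_\theta=C_0$. By (\ref{eq:markov}), $\Gamma_\theta$ and $\tilde\Gamma_\theta$ are the two partial derivatives of $C_\theta$, so they too are constant in $\theta$. We denote them by $\Gamma$ and $\tilde\Gamma$.

\step{Step 3: A conditional covariance, computed in both orders.}
Fix $\theta$ and omit the subscript. In the forward order, $\tilde S=bS+t\cdot e$ and $\tilde\xi=b\xi+t^\perp\cdot e$. Given $(S,b,e)$, the value of $\tilde S$ is fixed, and $\xi$ has mean $h(S)$ and variance $V(S)$. Hence, for bounded measurable $H$,
\begin{equation} \label{eq:cov}
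\E\big[H(S,\tilde S)\,(\xi-h(S))\,(\tilde\xi-\tilde h(\tilde S))\big]
=\E\big[H(S,\tilde S)\,b\,V(S)\big].
\end{equation}
The product on the left is integrable by the Cauchy--Schwarz inequality, and so is its conditional expectation on the right. The right side equals $\iint H(s,\tilde s)\,p(s)V(s)g(s,\tilde s)\,ds\,d\tilde s$, where
\[
g_\theta(s,\tilde s)=\E\Big[\frac{b}{\sqrt{2\pi v_2}}
\exp\Big\{-\frac{(\tilde s-bs-\sqrt2c_2\sin\theta)^2}{2v_2}\Big\}\Big].
\]
The left side of (\ref{eq:cov}) is symmetric in the two orders. Therefore
\[
p(s)V(s)g(s,\tilde s)=\tilde p(\tilde s)\tilde V(\tilde s)\tilde g(\tilde s,s)\quad\mbox{a.e.}
\]
The absolute value of the integrand defining $g$ has integral at most one with respect to $s$. By Fubini's theorem, $G(\cdot,\tilde s)$ is absolutely continuous with derivative $-g(\cdot,\tilde s)$. Thus $\partial_u\Gamma=-g/p$ a.e., where $s=q(u)$ and $\tilde s=\tilde q(\tilde u)$. We conclude that, for every $\theta$,
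\begin{equation} \label{eq:wave}
a_\theta(u)\,\partial_u\Gamma(u,\tilde u)=\tilde a_\theta(\tilde u)\,\partial_{\tilde u}\tilde\Gamma(\tilde u,u)
\quad\mbox{for a.e.\ }(u,\tilde u).
\end{equation}

\step{Step 4: There is a bounded, positive, measurable function $\ell$ such that, for every $\theta$,}
\begin{equation} \label{eq:sep}
a_\theta=\ell(\theta)\,a_0\quad\mbox{and}\quad\tilde a_\theta=\ell(\theta)\,\tilde a_0\quad\mbox{a.e.}
\end{equation}
Fix $\theta$, and put $\chi=(a_\theta/a_0)\circ F_0$ and $\tilde\chi=(\tilde a_\theta/\tilde a_0)\circ\tilde F_0$. Dividing (\ref{eq:wave}) at $\theta$ by (\ref{eq:wave}) at $0$ gives
\begin{equation} \label{eq:chi}
\chi(s)=\tilde\chi(\tilde s)\quad\mbox{for a.e.\ $(s,\tilde s)$ with }g_0(s,\tilde s)\ne0 .
\end{equation}
For a.e.\ slope $\tau$, the expectation
\[
g_0(s,\tau s)=\E\big[b\,(2\pi v_2)^{-1/2}\exp\{-s^2(\tau-b)^2/(2v_2)\}\big]
\]
converges absolutely for a.e.\ $s$, and so, by monotonicity, for all $s\ne0$. It is then an analytic function of $s^2>0$, and is either identically zero or nonzero a.e. Let $\Lambda$ be the set of slopes of the second kind.

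We claim that $\Lambda$ meets each of $(-\infty,0)$ and $(0,\infty)$ in a set of positive measure. Suppose that $\Lambda\cap(-\infty,0)$ is null. Then $g_0=0$ a.e.\ on $\{s>0>\tilde s\}$. By continuity, $G_0(s,\tilde s)=G_0(0,\tilde s)$ whenever $s>0\ge\tilde s$. Letting $s\to\infty$ gives $\Prob(b<0)\le G_0(0,\tilde s)$, and letting $\tilde s\to-\infty$ shows that $b\ge0$ almost surely. Next, $\E\,\Phi(-b/\sqrt{v_2})=G_0(1,0)=G_0(0,0)=1/2$, which forces $b=0$ almost surely, contrary to hypothesis. The same argument on $\{s<0,\ \tilde s<0\}$, with $-b$ in place of $b$, handles the positive slopes.

By (\ref{eq:chi}), for a.e.\ $\tau\in\Lambda$ we have $\chi(s)=\tilde\chi(\tau s)$ for a.e.\ $s$. Consider the multiplicative group of those $\lambda\ne0$ for which $\tilde\chi(\lambda\,\cdot)=\tilde\chi$ a.e. It contains the ratio of any two of these slopes. It thus contains a negative number and, by Steinhaus's theorem on difference sets, a neighborhood of $1$. So it contains every $\lambda\ne0$. By Fubini's theorem, $\tilde\chi$ is a.e.\ equal to a constant $\ell(\theta)\in(0,\infty)$, and $\chi$ equals the same constant. This proves (\ref{eq:sep}), and $\ell$ is measurable because $a_\theta(u)$ is.

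To bound $\ell$, observe that
\[
\ell(\theta)\int_0^1a_0\,(\partial_uq_\theta)^2\,du=\E V_\theta(S_\theta)\le\E|X|^2 .
\]
There are constants $B,\epsilon>0$ such that, for all $\theta$, $\partial_uq_\theta\le B$ a.e.\ on $[\frac14,\frac34]$ and $q_\theta(\frac34)-q_\theta(\frac14)\ge\epsilon$. Hence $\partial_uq_\theta\ge\epsilon$ on a set of measure at least $\epsilon/(2B)$. Because $a_0>0$ a.e., the integral has a positive lower bound independent of $\theta$.

\step{Step 5: A linear equation for the quantile functions.}
Let
\[
Z_\theta(u)=\int_u^1q_\theta(w)\,dw .
\]
Up to the factor $1-u$, this is the support function of a zonoid trimmed region of $X$ (Koshevoy and Mosler, 1997). Because $\int q_\theta^2\le\E|X|^2$ and $\E S_\theta=0$, the function $Z_\theta(u)$ is jointly continuous for $u\in[0,1]$. It vanishes at $u=0$ and $u=1$ and is positive in between.

Take $\psi$ continuous on $[0,1]$, and put
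\[
\Psi(u)=\int_0^u\psi,\qquad P(\theta)=\E[X\,\Psi(U_\theta)],\qquad
z(\theta)=t_\theta\cdot P(\theta)=\int_0^1\psi\,Z_\theta\,du .
\]
By (\ref{eq:Udot}), $\int\E[\,|X|\,|\dot U_\theta|\,]\,d\theta\le2\E|X|$. Hence $P$ is absolutely continuous, and $\dot P=\E[X\psi(U_\theta)\dot U_\theta]$ a.e. Write $X=S_\theta t_\theta+\xi_\theta t_\theta^\perp$, insert (\ref{eq:Udot}), and condition on $S_\theta$. The component along $t_\theta$ vanishes, leaving
\[
\dot P=t_\theta^\perp\,\E[\psi(U_\theta)\,p_\theta(S_\theta)V_\theta(S_\theta)]
=t_\theta^\perp\int_0^1\psi\,a_\theta\,\partial_uq_\theta\,du .
\]
It follows that $\dot z=t_\theta^\perp\cdot P$ is absolutely continuous. Differentiating once more and using (\ref{eq:sep}), we obtain
\begin{equation} \label{eq:ode}
\ddot z+z=\ell(\theta)\int_0^1\psi\,a_0\,\partial_uq_\theta\,du\quad\mbox{for a.e.\ }\theta .
\end{equation}
The choice $\psi=1$ shows that the nonnegative function $\ell\,a_0\,\partial_uq_\theta$ is integrable in $(\theta,u)$.

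\step{Step 6: All projections have the same distribution up to scale.}
Consider the periodic eigenvalue problem
\begin{equation} \label{eq:hill}
\ddot f+f=\lambda\,\ell f .
\end{equation}
Its quadratic form is ${\cal E}(f)=\int(\dot f^2-f^2)\,d\theta$ on the periodic Sobolev space $H^1$. Because $\ell$ is bounded and positive, $H^1$ embeds compactly and densely in $L^2(\ell\,d\theta)$. For a large constant $c$, we have ${\cal E}(f)+c\int\ell f^2\ge\int f^2$ on $H^1$. Otherwise, there would be functions with $\int f^2=1$, $\int\dot f^2\le2$, and $\int\ell f^2\to0$, and a uniformly convergent subsequence would contradict $\ell>0$. Thus ${\cal E}(f)+c\int\ell f^2$ is equivalent to the squared norm of $H^1$. The spectral theorem for compact operators now gives an orthonormal basis of $L^2(\ell\,d\theta)$ consisting of real periodic solutions of (\ref{eq:hill}).

At most one member of this basis has $\lambda>0$. Indeed, two such members would span a plane on which ${\cal E}$ is negative definite. That plane would contain a nonzero function with $\int f\,d\theta=0$, contradicting Wirtinger's inequality.

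Let $f$ be a member of the basis with $\lambda\le0$, and put $J(u)=\int f(\theta)\ell(\theta)Z_\theta(u)\,d\theta$. The function $J$ is continuous on $[0,1]$ and vanishes at both ends. On $(0,1)$ it has a locally Lipschitz derivative, and $\partial_u^2J=-\int f\ell\,\partial_uq_\theta\,d\theta$ a.e. Multiply (\ref{eq:ode}) by $f$ and integrate by parts over the circle. This gives $\lambda\int\psi J\,du=-\int\psi\,a_0\,\partial_u^2J\,du$ for every $\psi$, and so
\[
a_0\,\partial_u^2J=-\lambda J\quad\mbox{a.e.}
\]
On a maximal interval where $J>0$, the function $J$ would be convex and would vanish at both endpoints, which is impossible. The same applies to $-J$. Hence $J=0$.

For $0<u<1$, the positive function $\theta\mapsto Z_\theta(u)$ is therefore orthogonal to every member of the basis with $\lambda\le0$. So there is a member with $\lambda>0$, and $\theta\mapsto Z_\theta(u)$ is a multiple of it. Call this member $N$, rescaled so that $N(0)=1$. Then $N>0$ and $Z_\theta=N(\theta)Z_0$. By (\ref{eq:sep}), the same argument applies to $Y$ with the same $\ell$, and hence the same $N$. Differentiating in $u$, we obtain
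\begin{equation} \label{eq:scale}
q_\theta=N(\theta)\,q_0,\qquad\tilde q_\theta=N(\theta)\,\tilde q_0 .
\end{equation}
Comparing second moments gives
\[
N(\theta)^2=\E S_\theta^2/\E S_0^2=1+2\kappa\sin^2\theta .
\]

\step{Step 7: Conclusion.}
Step 2 and (\ref{eq:scale}) give $G_\theta(Ns,N\tilde s)=G_0(s,\tilde s)$ for all $s,\tilde s$, where $N=N(\theta)$. In other words, if $\zeta$ is a standard normal variable independent of the parameters, then
\[
bNs+\sqrt2c_2\sin\theta+\sqrt{v_2}\,\zeta\qquad\mbox{and}\qquad N(bs+\sqrt{v_2}\,\zeta)
\]
have the same distribution. Evaluate both characteristic functions at $\lambda>0$, and put $\tau=\lambda Ns$ and $w=\sqrt2\lambda\sin\theta$. Since $\lambda^2N^2=\lambda^2+\kappa w^2$, we get
\[
\E\big[e^{\ii\tau b-\lambda^2v_2/2}\,e^{\ii wc_2}\big]
=\E\big[e^{\ii\tau b-\lambda^2v_2/2}\,e^{-\kappa w^2v_2/2}\big]
\]
for all real $\tau,w$ and all $\lambda>|w|/\sqrt2$. For fixed $w$, uniqueness of Fourier and Laplace transforms gives $\E[e^{\ii wc_2}\mid b,v_2]=e^{-\kappa w^2v_2/2}$. Thus $c_2$ given $(b,v_2)$ is $\Nor(0,\kappa v_2)$.

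By (\ref{eq:scale}), $S_\theta$ is distributed as $NS_0$. The same computation, without the term in $b$, shows that $c_1$ given $v_1$ is $\Nor(0,\kappa v_1)$. Using $\tilde\Gamma$ and $\tilde q_\theta$, we obtain the two claims for the reverse order, with the same $\kappa$.

By parameter independence, the mean vector of $(x,y)$ given $\Sigma$ is now $\Nor(0,\kappa\Sigma)$ in either order. So, given $\Sigma$, the vectors $(X_1,Y_1)$ and $(X_2,Y_2)/\sqrt{1+2\kappa}$ are independent and $\Nor(0,\Sigma)$. Their joint characteristic function at $w_1,w_2\in\Reals^2$ is
\[
\E\exp\{-\tfrac12\tr[(w_1w_1'+w_2w_2')\Sigma]\},
\]
and it is the same in the two orders. Every positive-semidefinite $2\times2$ matrix has the form $w_1w_1'+w_2w_2'$. Hence $\Sigma$ has the same Laplace transform, and therefore the same distribution, in the two orders. \qed

\end{document}
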